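# The Cost of Clipping in Portfolio Optimization with Leverage Constraints: Sharp Long-Horizon Bounds in a Two-Asset Market

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to respect a leverage limit is to compute the unconstrained optimal allocation and truncate it. Ni, Li and Forsyth (2023) use this *clipped form* as the yardstick for their neural network, which improves on it by about 1%. We determine how much any strategy can improve on it. We work in their two-asset jump-diffusion model with the cumulative tracking difference objective and continuous rebalancing, under parameter conditions that their calibration satisfies.

Over all caps above the benchmark's stock weight and all outperformance targets in a bounded range, the largest ratio of clipped cost to optimal cost has order exactly $T/\log T$, where $T$ is the horizon. This order is attained by caps close to the benchmark weight.

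For a fixed cap and no cash injections, we identify two regimes. For *safe* caps, the ratio tends to one as the target tends to zero, uniformly in $T$. For *ruinous* caps, the largest ratio has order exactly $T^{2/\alpha}$, where $\alpha>2$ solves an explicit equation and equals 3 without jumps. In the calibrated high-inflation market, a cap is ruinous exactly when it permits borrowing.

## 1 Introduction

Ni, Li and Forsyth (2023), abbreviated NLF below, study a fund that tries to beat a fixed-mix benchmark at a target rate $\beta$. They minimize the cumulative quadratic tracking difference (CD) of van Staden, Forsyth and Li (2024). They solve the problem in closed form when leverage is unlimited, and train a leverage-feasible neural network (LFNN) when it is bounded. To validate the network, they compare it with the closed form truncated to the permitted range. Over ten years, the network lowers the objective by between 0.6% and 1.5% (NLF, Appendix C).

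This leaves a natural question: is the clipped form always nearly optimal, and if not, how much can a better strategy gain?

Truncation also appears in pension fund management (Vigna, 2014). Grossman and Vila (1992) showed that a leverage limit can change the optimal allocation even where it does not bind. Constrained optima can be computed numerically (Wang and Forsyth, 2010), and neural network approximations to them can be shown to converge (Chen and Dang, 2026). Numerical bounds can certify a policy on a given instance (Wang and Boyd, 2009; Huh, 2026). We know of no earlier result giving the worst-case order of the loss from clipping in this problem.

Section 2 formulates the problem and states the results. Section 3 applies them to the high-inflation calibration, and the appendices contain the proofs. We use three classical ideas: the quadratic change of numéraire of Gouriéroux, Laurent and Pham (1998), the queueing bound of Kingman (1964), and the tail exponent of Kesten (1973) and Goldie (1991).

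Under Assumption 2.1 below, the contributions are as follows.

1. With jumps and cash injections allowed, no strategy improves on the clipped form by more than a factor $O(T/\log T)$. An explicit strategy achieves this factor for suitable small targets and caps near the benchmark weight.
2. For a fixed ruinous cap and no injections, the sharp factor is $T^{2/\alpha}$.
3. With no injections, clipping at a lower, safe cap repairs the rule. Its cost ratio tends to one as $\beta\downarrow0$, uniformly in the horizon.

## 2 Clipped form under bounded leverage

### 2.1 Mathematical formulation

Let $R_1,R_2$ be the cumulative returns of a stock index and a bond index. Each $R_i$ has mean rate $\mu_i$, Brownian volatility $\sigma_i$, and jumps of size $\xi_i-1>-1$ arriving at rate $\lambda_i\ge0$. The Brownian motions have correlation $\rho$. The jumps are independent of each other and of the Brownian motions.

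The benchmark holds the fraction $\hat\varrho$ in the stock, so its return is $\hat R=\hat\varrho R_1+(1-\hat\varrho)R_2$. The active portfolio holds the fraction $p_t$. Both start from $w_0>0$ and receive cash at rate $c\ge0$:

$$
dW=W_-\big(d\hat R+(p-\hat\varrho)\,d(R_1-R_2)\big)+c\,dt,\qquad d\hat W=\hat W_-\,d\hat R+c\,dt .
$$

Fix a cap $p_{max}>\hat\varrho$ and write $U=p_{max}-\hat\varrho$. A strategy is *admissible* if it is predictable, takes values in $[0,p_{max}]$, and has $p_t=0$ whenever $W_{t-}<0$. The CD cost and its optimal value are

$$
J(p)=\mathbb E^{\mathbb P}\int_0^T\big(W_t-e^{\beta t}\hat W_t\big)^2dt,\qquad V=\inf_{p\text{ admissible}}J(p).
$$

Put $\Delta\mu=\mu_1-\mu_2$ and $s_i^2=\sigma_i^2+\lambda_i\mathbb E^{\mathbb P}(\xi_i-1)^2$, and define

$$
\begin{aligned}
&\sigma^2=\sigma_1^2+\sigma_2^2-2\rho\sigma_1\sigma_2,\qquad \gamma=s_1^2+s_2^2-2\rho\sigma_1\sigma_2,\qquad \vartheta=\rho\sigma_1\sigma_2-s_2^2,\\
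&a_1=(\Delta\mu+\vartheta)^2/\gamma-s_2^2-2\mu_2,\qquad a_2=\Delta\mu(\Delta\mu+\vartheta)/\gamma-\mu_2,\\
&m=\Delta\mu+\vartheta+\hat\varrho\gamma,\qquad \kappa=m/\gamma,\qquad k=m^2/\gamma-a_1 .
\end{aligned}
$$

The closed-form control $p^*$ of NLF (Proposition 2.1) can be written as

$$
(p^*-\hat\varrho)W=\kappa\,(g\hat W-W)+\frac{\Delta\mu}{\gamma}\,h, \tag{2.1}
$$

where $A(t)=\int_t^Te^{-a_1(s-t)}ds$ and

$$
g(t)=\frac1{A(t)}\int_t^Te^{-a_1(s-t)}e^{\beta s}ds,\qquad h(t)=\frac c{A(t)}\int_t^Te^{-a_2(s-t)}A(s)\big(g(s)-1\big)ds .
$$

**Definition 2.1** (Clipped form). The clipped form is $\bar p=\min(\max(p^*,0),p_{max})$ when $W>0$, and $\bar p=0$ otherwise. Its cost ratio is $\mathcal R(T,\beta,U)=J(\bar p)/V$.

The amount $\bar pW$ is Lipschitz in $W$, so the wealth equation has a unique solution.

**Assumption 2.1** (Market and targets).

1. $\sigma>0$, and $\mathbb E^{\mathbb P}[\xi_i^{2+j}+\xi_i^{-j}]<\infty$ for some $j>0$.
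2. Either $0<\hat\varrho<1$, or there are no jumps and $\hat\varrho>0$.
3. $\Delta\mu>0$, $\Delta\mu+\vartheta>0$ and $k>0$.
4. $0<\beta\le\bar\beta$, where $\bar\beta<\min(a_1,a_2)$ is fixed.

**Remark 2.1** (Remark on Assumption 2.1). The first two inequalities in item 3 are the drift assumption of NLF, and they give $\kappa>\hat\varrho$. The condition $k>0$ says that the second moment of the benchmark index grows.

### 2.2 The market relative to the benchmark

Let $S=\mathcal E(\hat R)$ be the benchmark index, where $\mathcal E$ denotes the stochastic exponential. Set

$$
w=W/S,\qquad H_t=\hat W_t/S_t=w_0+c\int_0^tS_s^{-1}ds,\qquad Z_t=e^{-\beta t}w_t-H_t .
$$

**Lemma 2.1** (Change of numéraire). *The process $e^{-kt}S_t^2$ is the density of a probability measure $\mathbb Q$. There is a $\mathbb Q$-Lévy process $Y$ with mean rate $m$, variance rate $\gamma$, Brownian volatility $\sigma$ and finite jump measure $\nu$ such that*

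$$
dw=(p-\hat\varrho)\,w_-\,dY+dH,\qquad J(p)=\int_0^Te^{(k+2\beta)t}\,\mathbb E^{\mathbb Q}Z_t^2\,dt. \tag{2.2}
$$

*Any jumps of $Y$ lie in $(-1/(1-\hat\varrho),\,1/\hat\varrho)$.*

*Proof.* See Appendix A.1. ∎

### 2.3 Worst case over all caps

**Theorem 2.1** (Largest possible improvement). *Under Assumption 2.1, there are constants $C,T_0$, depending only on the market, $\hat\varrho,w_0,c$ and $\bar\beta$, such that for all $T\ge T_0$,*

$$
\frac1C\,\frac T{\log T}\ \le\ \sup_{0<\beta\le\bar\beta,\ U>0}\mathcal R(T,\beta,U)\ \le\ C\,\frac T{\log T}.
$$

*Proof.* See Appendix B. ∎

The upper bound limits the gain of every admissible strategy, including a continuously rebalanced LFNN of any size.

The lower bound uses small $\beta$ and $U$. If $\hat\varrho<1$, these caps are below one, whereas NLF take $p_{max}\ge1$. For an all-stock benchmark without jumps, they are above one. The next subsection treats fixed caps, such as $p_{max}=1.3$.

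### 2.4 A fixed cap

Define

$$
\Psi(\ell)=-\ell\kappa m+\tfrac12\ell(\ell-1)\kappa^2\sigma^2+\int\big(|1-\kappa z|^\ell-1+\ell\kappa z\big)\,\nu(dz).
$$

This function is convex on $(0,\infty)$, with $\Psi(0+)\le0$, $\Psi(2)=-m^2/\gamma$ and $\Psi(\infty)=\infty$. It therefore has a unique positive root $\alpha>2$ and is negative on $(0,\alpha)$. Without jumps, $\alpha=3$.

When $1+Uz>0$ for $\nu$-almost all $z$, we have $\mathbb E^{\mathbb Q}\mathcal E(UY)_t^{-j}=e^{tK_U(j)}$, where

$$
K_U(j)=-jUm+\tfrac12j(j+1)\sigma^2U^2+\int\big((1+Uz)^{-j}-1+jUz\big)\,\nu(dz). \tag{2.3}
$$

**Definition 2.2** (Safe and ruinous caps). The cap is *safe* if $\nu\{1+Uz\le0\}=0$ and $K_U(j)<0$ for some $j>0$. It is *ruinous* if $\nu\{1+Uz\le0\}>0$, or if that set is null and $\mathbb E^{\mathbb Q}\log\mathcal E(UY)_1<0$.

All small $U$ are safe, since $K_U(1)=-Um+O(U^2)$. Without jumps, the cap is safe for $U<2\kappa$ and ruinous for $U>2\kappa$. This is the familiar twice-Kelly boundary (MacLean, Thorp and Ziemba, 2010), computed under $\mathbb Q$.

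**Theorem 2.2** (Fixed cap). *Suppose Assumption 2.1 holds and $c=0$. Fix $U>0$. The following statements hold for all $T\ge2$, with constants independent of $T$ and $\beta$.*

*(i) We have $\mathcal R\le1+C\min\{\beta^{\alpha-2}T,\ \beta^{-2}\}$.*

*(ii) Let $U'\le U$ be safe and let $2<\ell<\alpha$. The form clipped at $\hat\varrho+U'$ costs at most $(1+C\beta^{\ell-2})V$, where $V$ is the optimum for the cap $\hat\varrho+U$. In particular, $\mathcal R\le1+C\beta^{\ell-2}$ if $U$ is safe.*

*(iii) If $U$ is ruinous, then $\mathcal R\ge\beta^{-2}/C$ whenever $T\ge C\beta^{-\alpha}$. Consequently $\sup_{\beta\le\bar\beta}\mathcal R$ has order exactly $T^{2/\alpha}$.*

*Proof.* See Appendix C. ∎

### 2.5 Insights from the two theorems

NLF observe that the closed form aims above the target. Under Assumption 2.1, this cushion has relative size only $O(\beta)$. If the cap barely supports the target rate, shortfalls are repaired slowly and accumulate like a queue near capacity. The strategy in the proof of Theorem 2.1 earns the outperformance needed for the whole horizon as early as possible, and then copies the benchmark.

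A generous cap causes a different problem. The shortfall occasionally becomes large, and the clipped form responds with maximal leverage. If the cap is ruinous, the fund may never recover. Thus raising the cap, which cannot increase $V$, can multiply the cost of the clipped form by an arbitrarily large factor.

## 3 A case study on the high-inflation calibration

Take the double exponential parameters of NLF (Appendix G), with $\hat\varrho=0.7$. Substitution gives the following rounded values.

| $\gamma$ | $\sigma^2$ | $m$ | $a_1$ | $a_2$ | $k$ |
|---|---|---|---|---|---|
| 0.0271 | 0.0209 | 0.0838 | 0.182 | 0.169 | 0.077 |

Assumption 2.1 therefore holds for targets up to 16% per year.

**Corollary 3.1** (Threshold at $p_{max}=1$). *In this market with $c=0$ and $\bar\beta=0.16$, the ratio $\mathcal R$ is bounded in $(T,\beta)$ for each fixed $p_{max}\in(0.7,1]$. For each fixed $p_{max}>1$, $\sup_\beta\mathcal R$ has order $T^{2/\alpha}$.*

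*Proof.* If $p_{max}>1$, then $1+p_{max}(\xi_1-1)<0$ with positive probability, so the cap is ruinous. For $U=0.3$, the description of $\nu$ in Appendix A.1 gives

$$
\int\frac{z^2\,\nu(dz)}{1+Uz}=\lambda_1\mathbb E^{\mathbb P}\big[(\xi_1-1)^2(0.7+0.3/\xi_1)\big]+\lambda_2\mathbb E^{\mathbb P}\big[(\xi_2-1)^2(0.7+0.3\xi_2)\big]<0.007 .
$$

Hence $K_{0.3}(1)<-0.025+0.09\times0.028<0$. Since $K_U(1)$ is convex in $U$ and vanishes at $0$, every $U\in(0,0.3]$ is safe. Now apply Theorem 2.2. ∎

These bounds are consistent with the ten-year experiment of NLF. The horizons at which large losses appear may be far longer.

## 4 Conclusion

In the continuously rebalanced two-asset model under Assumption 2.1, the largest possible improvement over clipping has order $T/\log T$. For a fixed ruinous cap without injections, it has order $T^{2/\alpha}$, and clipping at a safe cap removes the growth in $T$.

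We have not determined the leading constants. We also leave open the exact order for a fixed cap when $c>0$, and for borderline caps that are neither safe nor ruinous.

## Appendix A Technical details of the basic estimates

Throughout the appendices, $T\ge2$, and expectations and norms are under $\mathbb Q$ unless marked otherwise. The symbols $\lesssim$ and $C$ hide constants independent of $T,\beta,U$. In Appendix C they may also depend on $U,U'$ and $\ell$. Let $\bar z$ bound the absolute jumps of $Y$, and put $E_T=e^{(k+2\beta)T}$. By (2.2) and $k>0$,

$$
E_T\int_{T-2}^T\|Z_t\|_2^2\,dt\ \lesssim\ J(p)\ \lesssim\ E_T\sup_{t\le T}\|Z_t\|_2^2. \tag{A.1}
$$

### A.1 Proof of Lemma 2.1

The growth rate of $\mathbb E^{\mathbb P}S_t^2$ is $2(\mu_2+\hat\varrho\Delta\mu)+s_2^2+2\hat\varrho\vartheta+\hat\varrho^2\gamma$, which equals $k$. Thus $\mathbb Q$ is an Esscher transform, and the returns remain Lévy processes under it.

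Put $R=R_1-R_2$ and define $Y$ by $Y+[Y,\hat R]=R$. The product rule for $W=Sw$ gives (2.2).

A jump of $Y$ has size $\Delta R/(1+\Delta\hat R)$, which lies in the stated interval. Passing to $\mathbb Q$ multiplies its intensity by $(1+\Delta\hat R)^2$. Hence the $\mathbb Q$-variance rate of $Y$ equals the $\mathbb P$-variance rate $\gamma$ of $R$. By Girsanov's theorem, the $\mathbb Q$-drift of $Y$ is the $\mathbb P$-drift of

$$
Y+\big[Y,\,2\hat R+[\hat R]\big]=R+[R,\hat R],
$$

which is $m$. ∎

The upward jumps of $\log(1/S)$ are bounded. So $t^{-1}\log\mathbb ES_t^{-q}$ is finite and continuous for $q>0$, and it equals $-k$ at $q=2$. Fix $q\in(2,\alpha)$ at which it is still negative, and define $r$ by $1/q+1/r=1/2$. Then

$$
\|1/S_t\|_q\text{ decays exponentially},\qquad H_t\ge w_0,\qquad \sup_t\|H_t\|_q<\infty. \tag{A.2}
$$

On $[0,T]$, the processes $w$ and $H$ have moments of all orders. Thus the local martingales arising below from polynomially bounded functions are martingales.

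### A.2 A lower bound for every strategy

**Lemma A.1** (Limited catch-up). *Let $0\le\delta\le m$ and $\omega=\beta-U(m-\delta)>0$. Suppose that $\delta=m$ or $U\bar z\le1/2$. Then every admissible strategy satisfies, for $s\le t\le T$,*

$$
w_0\big(1-e^{-\omega(t-s)}\big)\le\mathbb EZ_s^++e^{\delta^2(t-s)/(2\sigma^2)}\|Z_t\|_2 .
$$

*In particular, for every cap,*

$$
V\gtrsim\beta^2E_T. \tag{A.3}
$$

*Proof.* Shift the Brownian part of $Y$ on $[s,t]$ so that $Y$ has drift $m-\delta$ under a new measure $\mathbb Q'$. The density has $L^2$ norm $e^{\delta^2(t-s)/(2\sigma^2)}$. With $X=e^{-\beta t}w=Z+H$,

$$
dZ=-\beta X\,dt+(p-\hat\varrho)X_-\,dY-(1-e^{-\beta t})\,dH .
$$

If $U\bar z\le1/2$, then $X>0$. So in both cases the $\mathbb Q'$-drift of $Z$ is at most $-\omega X\le-\omega(Z+w_0)$. It follows that

$$
\mathbb E^{\mathbb Q'}Z_t+w_0\le e^{-\omega(t-s)}(\mathbb EZ_s+w_0),
$$

and Cauchy–Schwarz gives the first claim.

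Taking $\delta=m$ and $s=t-1$ gives $\beta^2\lesssim\|Z_{t-1}\|_2^2+\|Z_t\|_2^2$. Integrate over $[T-1,T]$ and use (A.1). ∎

### A.3 Dynamics of the clipped form

Put $G=e^{-\beta t}g$ and $b=g'/g$. We claim that

$$
0\le G-1\lesssim\beta,\qquad \beta/2\le b\le\beta,\qquad 0\le1-1/g\lesssim\beta(1+t),\qquad 0\le h/g\lesssim\beta(1+t). \tag{A.4}
$$

With $\tau=T-t$ and $I(x)=\int_0^\tau e^{xs}ds$, we have $G=I(\beta-a_1)/I(-a_1)$. The function

$$
\partial_\tau\log I(x)=\tfrac x2+\tfrac x2\coth(x\tau/2)
$$

increases in $x$, and its second term decreases for $x<0$. Thus $0\le\partial_\tau\log G\le\beta/2$ and $1\le G\le a_1/(a_1-\beta)$. This proves the first two bounds. The third follows from $1-1/g\le\log g$. For the fourth, use $A(s)\le A(t)$ and $g(s)\le g(t)e^{\beta(s-t)}$ in the formula for $h$, together with the third bound and $\bar\beta<a_2$.

Define $y=w/g$, the gap $D=H-y$, and the active amount $\pi=(p-\hat\varrho)y_-$. Then $0\le D_0\lesssim\beta$ and

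$$
dD=(by+f)\,dt-\pi\,dY,\qquad f=(1-1/g)\,c/S,\qquad Z=(G-1)H-GD. \tag{A.5}
$$

For the clipped form, $\pi=\pi^0+\pi^1$, where

$$
\pi^0=\begin{cases}\min\big(\max(\kappa D,-\hat\varrho y),\,Uy\big),&y\ge0,\\ -\hat\varrho y,&y<0,\end{cases}
$$

evaluated at left limits, and $\pi^1$ is the effect of $h$. By (A.2) and (A.4), $0\le f,\pi^1\le\beta N_t$, where $N_t=C(1+t)/S_{t-}$ and $\|N_t\|_q$ decays exponentially. Both $f$ and $\pi^1$ vanish if $c=0$.

Since $\kappa>\hat\varrho$, the amount $\pi^0$ always lies between $0$ and $\kappa D$.

The drift of $\varphi(D)$ is $\mathcal L\varphi=(by+f)\varphi'+\mathcal G_\pi\varphi$, where

$$
\mathcal G_\pi\varphi=-m\pi\varphi'+\tfrac12\sigma^2\pi^2\varphi''+\int\big(\varphi(D-\pi z)-\varphi(D)+\pi z\varphi'\big)\,\nu(dz).
$$

For $\varphi=|D|^\ell$ with $\ell>1$, this expression is convex in $\pi$. It vanishes at $\pi=0$ and equals $\Psi(\ell)|D|^\ell$ at $\pi=\kappa D$. Therefore

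$$
\mathcal G_{\pi^0}|D|^\ell\le-\psi_\ell\,|\pi^0|\,|D|^{\ell-1},\qquad\psi_\ell=-\Psi(\ell)/\kappa. \tag{A.6}
$$

Fix $M=\max(q/\psi_q,\,2/m)$. When $U\bar z\le1/2$, put

$$
L_t=\beta t-\log\mathcal E(UY)_t,\qquad L_t^*=\sup_{s\le t}(L_t-L_s).
$$

**Lemma A.2** (Size of the gap). *For the clipped form and all $t\le T$:*

*(i) $\|D_t\|_q\lesssim1$.*

*(ii) If $U\ge M\beta$, then $\|D_t\|_q\lesssim\beta T^{1/q}$.*

*(iii) If $U\le M\beta$ and $U\bar z\le1/2$, then $\|D_t^-\|_2\lesssim\beta T^{1/q}$ and $\|D_t^+\|_2\lesssim\beta T^{1/q}+\|L_t^*\wedge1\|_r$.*

*Proof.* The $\pi$-derivative of $\mathcal G_\pi|D|^q$ is $O((|D|+|\pi|)^{q-1})$. So $f$ and $\pi^1$ change $\mathcal L|D|^q$ by at most

$$
P=C\big(\beta N|D|^{q-1}+(\beta N)^q\big).
$$

(i) Young's inequality gives $by\,(|D|^q)'\le b(H^q-|D|^q)$. By (A.6) and Hölder's inequality, $n(t)=\mathbb E|D_t|^q$ satisfies $n'\le\beta(C+Cn^{1-1/q}-n/2)$. Hence $n$ is bounded.

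(ii) The term $by\,(|D|^q)'$ is positive only if $0<D<H$. In that region,

$$
\mathcal L|D|^q-P\le D^{q-1}\big(q\beta y-\psi_q\min(\kappa D,Uy)\big).
$$

The right side is nonpositive if the minimum is $Uy$, and is at most $C(\beta H)^q$ otherwise. So $\mathcal L|D|^q\le C(\beta H)^q+P$ everywhere. After integration, $x=\sup_{t\le T}\|D_t\|_q$ satisfies $x^q\lesssim\beta^qT+\beta x^{q-1}$, which proves (ii).

(iii) Here $y>0$. If $D<0$, then $\mathcal L(D^-)^q\le\mathcal L|D|^q\le P$. If $D\ge0$, only jumps contribute to $\mathcal L(D^-)^q$. Since then $0\le\pi\le M\beta H$, they contribute at most $C(\beta H)^q$. As in (ii), we obtain $\sup_t\|D_t^-\|_q\lesssim\beta T^{1/q}$.

Integrating the same drift bounds gives $\mathbb E(D_\tau^-)^q\lesssim\beta^qT$ for every stopping time $\tau\le T$. Thus $D^*=\sup_{t\le T}D_t^-$ satisfies $\mathbb Q(D^*>x)\lesssim\beta^qT/x^q$. Since $q>2$, it follows that $\|D^*\|_2\lesssim\beta T^{1/q}$.

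For the positive part we argue pathwise. Let $s$ be the last time in $(0,t]$ with $\kappa D_{s-}\le Uy_{s-}$, and let $s=0$ if there is none. If $s>0$, then $y_{s-}\le H_t+D^*$ and $-\kappa D^*\le\pi_s\le Uy_{s-}$. In either case,

$$
D_s^+\lesssim\beta H_t+D^*.
$$

The cap binds on $(s,t]$, so there $dy=y_-(-b\,dt+U\,dY)+dH/g$. As $b\le\beta$,

$$
y_t\ge e^{-L_t^*}\Big(y_s+\int_s^t\frac{dH}g\Big)=e^{-L_t^*}\Big(H_t-D_s-\int_s^tf\,dv\Big).
$$

Therefore $D_t\le(L_t^*\wedge1)H_t+D_s^++\int_0^Tf\,dv$. Hölder's inequality and (A.2) finish the proof. ∎

## Appendix B Proof of Theorem 2.1

Put $\epsilon_T=\sqrt{(\log T)/T}$ and let $T$ be large.

### B.1 Upper bound

By (A.1), (A.4) and (A.5),

$$
J(\bar p)\lesssim E_T\big(\beta^2+\sup_{t\le T}\|D_t\|_2^2\big). \tag{B.1}
$$

Define the slack $\epsilon=m-\beta/U$. Taylor's formula in (2.3) gives a constant $C_0\ge m$ such that

$$
j\beta+K_U(j)\le-jU\epsilon+C_0j^2U^2\qquad\text{for }1\le j\le1/U,\ \ U\bar z\le1/2. \tag{B.2}
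$$

Set $\zeta=\sigma/(4C_0M)$. We distinguish four cases.

**Case 1: $\beta\ge\zeta\epsilon_T$.** Lemma A.2(i) and (A.3) give $\mathcal R\lesssim\beta^{-2}\lesssim T/\log T$.

**Case 2: $U\ge M\beta$.** Lemma A.2(ii) and (A.3) give $\mathcal R\lesssim T^{2/q}$.

In the remaining cases, $U<M\beta<\sigma\epsilon_T/(4C_0)$. So Lemma A.2(iii) applies.

**Case 3: $\epsilon\ge\sigma\epsilon_T/4$.** The number $j=\epsilon/(C_0U)$ lies in $[1,1/U]$. By (B.2), $e^{jL}$ is a supermartingale. By time reversal, $L_t^*$ has the law of $\sup_{s\le t}L_s$, so $\mathbb Q(L_t^*>x)\le e^{-jx}$. Hence $\|L_t^*\|_r\lesssim U/\epsilon\lesssim\beta/\epsilon_T$, and (A.3) gives $\mathcal R\lesssim T^{2/q}+\epsilon_T^{-2}$.

**Case 4: $\epsilon<\sigma\epsilon_T/4$.** Take $\delta=\sigma\epsilon_T/2$ in Lemma A.1. Then

$$
\omega=U(\delta-\epsilon)\gtrsim U(\epsilon_T+\epsilon^-).
$$

The process $L$ has mean rate $-U\epsilon+O(U^2)$, which is at most $C\omega$. The supremum of the absolute value of its martingale part has $L^r$ norm $O(U\sqrt T)$. Thus $\|L_t^*\wedge1\|_r\lesssim\min(1,\omega T)$.

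On the other hand, $Z_0=0$. Lemma A.1 with $s=0$ shows that every admissible strategy has

$$
\|Z_t\|_2\gtrsim T^{-1/8}\min(1,\omega T),\qquad t\in[T-2,T].
$$

So $V\gtrsim E_TT^{-1/4}\min(1,\omega T)^2$. Together with (A.3), this gives $\mathcal R\lesssim T^{2/q}+T^{1/4}$.

Since $q>2$, all four bounds are $O(T/\log T)$.

### B.2 Lower bound

Let $\epsilon=K\epsilon_T$, with a large constant $K$ chosen below. Take $T$ large enough that $\epsilon\le m/2$, and set $U=\beta/(m-\epsilon)\le M\beta$. We take $\beta$ sufficiently small, depending on $T$.

**Cost of the clipped form.** For $t\in[T-2,T]$, apply Lemma A.1 with $\delta=2\epsilon$ and $s=t-\epsilon^{-2}$, so that $\omega=U\epsilon$. By (A.5) and Lemma A.2(iii), $\mathbb EZ_s^+\lesssim UT^{1/q}$. For $U\le\epsilon$ we obtain

$$
\frac{w_0U}{2\epsilon}\le CUT^{1/q}+e^{2/\sigma^2}\|Z_t\|_2 .
$$

Since $T^{1/q}=o(1/\epsilon)$, it follows that

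$$
J(\bar p)\gtrsim U^2\epsilon^{-2}e^{kT}. \tag{B.3}
$$

**A better strategy.** Let $\tau$ be the first time that $Y\ge(m-\epsilon)T$. Hold $p=p_{max}$ up to $\tau$, and $p=\hat\varrho$ afterwards. For small $U$ wealth stays positive, so this strategy is admissible.

Here $d(w-H)=U\mathbf 1_{t\le\tau}w_-\,dY$, and $\tau$ does not depend on $\beta$. By Gronwall's inequality, as $\beta\downarrow0$ the variable $Z_t/U$ converges in $L^2$, uniformly on $[0,T]$, to

$$
\int_0^{t\wedge\tau}H\,dY-(m-\epsilon)tH_t=H_t\big(Y_{t\wedge\tau}-(m-\epsilon)t\big)-\int_0^tY_{s\wedge\tau}\,dH_s .
$$

The last integral has bounded $L^2$ norm, by (A.2) and $\|\sup_{v\le s}|Y_v|\|_r\lesssim1+s$. The overshoot at $\tau$ is at most $\bar z$, so

$$
|Y_{t\wedge\tau}-(m-\epsilon)t|\le\bar z+2m(T-t)+(mt-Y_t-\epsilon T)^+ .
$$

Bernstein's inequality gives $\mathbb Q(mt-Y_t>\epsilon T)\le T^{-K^2/C}$. Also $\|mt-Y_t\|_{2r}\lesssim\sqrt T$. By Cauchy–Schwarz, the last term above has bounded $L^r$ norm once $K$ is large enough.

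Hence $\|Z_t\|_2\lesssim U(1+T-t)$ for sufficiently small $\beta$. As $k>0$, (2.2) gives $V\lesssim U^2e^{kT}$. Comparing with (B.3) yields $\mathcal R\gtrsim T/\log T$. ∎

## Appendix C Proof of Theorem 2.2

Now $c=0$. By scaling we may take $w_0=1$, so $H=1$, $y=1-D$ and $\pi=\pi^0$. Choose $d_0>0$ such that $d_0(1+\kappa\bar z)\le1/2$ and $\pi=\kappa D$ whenever $|D|\le d_0$.

We have $A'=a_1A-1$ and $Ag'=g-e^{\beta t}$. Apply Itô's formula to $e^{kt}A(w-g)^2$ and complete the square. Every admissible strategy then satisfies

$$
J(p)=V_0+\gamma\int_0^Te^{kt}Ag^2\,\mathbb E(\pi-\kappa D)^2\,dt,
$$

where $V_0=A(0)(g(0)-1)^2+\int_0^Te^{kt}(g-e^{\beta t})^2dt$. In particular $V\ge V_0$ for every cap.

For the clipped form, $(\pi-\kappa D)^2\le\kappa^2D^2\mathbf 1_{|D|>d_0}$. So for any $\ell\ge2$,

$$
J(\bar p)-V_0\lesssim E_T\sup_{t\le T}\mathbb E|D_t|^\ell. \tag{C.1}
$$

Also $J(\bar p)\lesssim E_T$ by (B.1) and Lemma A.2(i). With (A.3), this proves the bound $\mathcal R\lesssim\beta^{-2}$. It also shows that we need only prove (ii) for small $\beta$. The same holds for (iii), because $\mathcal R\ge1$.

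### C.1 Proof of (i)

If $0<D<1$, then $\pi\ge\min(\kappa,U)\,yD$. For $\ell=\alpha-1$, inequality (A.6) therefore gives

$$
\mathcal L|D|^{\alpha-1}\le C\beta^{\alpha-1}-C^{-1}y^+(D^+)^{\alpha-1}.
$$

When $\ell<2$, Itô's formula is justified by applying it to $(D^2+x)^{\ell/2}$ and letting $x\downarrow0$. The bound $|\pi|\le\kappa|D|$ provides domination. Integration gives

$$
\int_0^T\mathbb E\big[y^+(D^+)^{\alpha-1}\big]dt\lesssim\beta^{\alpha-1}T .
$$

For $\ell=\alpha$, inequality (A.6) gives $\mathcal L|D|^\alpha\le\alpha\beta\,y^+(D^+)^{\alpha-1}$. Hence $\mathbb E|D_t|^\alpha\lesssim\beta^\alpha T$. Now use (C.1) and (A.3). ∎

### C.2 Proof of (ii)

Here $D,y,\pi,d_0$ refer to the form clipped at the safe cap $U'$. By convexity of $K_{U'}$, we can choose arbitrarily small $j>0$ with $K_{U'}(j)<0$. For small $j$, Assumption 2.1(1) gives $\int(1-\hat\varrho z)^{-j}\nu(dz)<\infty$. By convexity in $u$, the integral $\int(1+uz)^{-j}\nu(dz)$ is then bounded for $u\in[-\hat\varrho,U']$. Also $y>0$ throughout.

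Take a smooth function $0\le\chi(y)\le y^{-j}$ that equals $y^{-j}$ for $y\le1/4$ and vanishes for $y\ge1/2$. Choose $y_1>0$ so that $y_1(1+U'\bar z)\le1/4$ and the cap binds on $(0,y_1]$. For small $\beta$ we have the following bounds.

- If $y\le y_1$, then $\mathcal L\chi=(jb+K_{U'}(j))\chi\le-\chi/C$. By (A.6), $\mathcal L|D|^\ell\le0$.
- If $y>y_1$, then $|\pi|\gtrsim|D|$, so (A.6) gives $\mathcal L|D|^\ell\le C\beta^\ell-|D|^\ell/C$. Both $\chi$ and $\mathcal L\chi$ are at most $C\mathbf 1_{|D|>d_0}$.

For a sufficiently small constant $\theta>0$, the function $F=|D|^\ell+\theta\chi(y)$ thus satisfies $\mathcal LF\le C\beta^\ell-F/C$. Its initial value is $O(\beta^\ell)$. Localization and Fatou's lemma give

$$
\sup_{t\le T}\mathbb E|D_t|^\ell\lesssim\beta^\ell. \tag{C.2}
$$

The claim follows from (C.1), $V\ge V_0$ and (A.3). ∎

### C.3 Proof of (iii)

Some $U'\le U$ is safe, and the form clipped at $U'$ is admissible. So (B.1) and (C.2) give $V\lesssim\beta^2E_T$. It remains to show that $J(\bar p)\gtrsim E_T$ when $T\ge C\beta^{-\alpha}$.

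Extend the equation for $D$ beyond $T$ by setting $b=\beta$. Let $\tau$ be the first time that $|D|\ge d_0$. Before $\tau$, we have $\pi=\kappa D$ and $\beta/4\le by\le2\beta$.

**Step 1: $\mathbb E\tau\lesssim\beta^{-\alpha}$.** Put $K_1=(2\alpha+1)/|\Psi(\alpha-1)|$ and $F=|D|^\alpha-K_1\beta|D|^{\alpha-1}$. Since $\Psi(\alpha)=0$, for $0<|D|<d_0$ we have

$$
\mathcal LF\ge\beta|D|^{\alpha-1}-2K_1(\alpha-1)\beta^2|D|^{\alpha-2},\qquad \mathcal LD^2\le4\beta|D|-(m^2/\gamma)D^2 .
$$

Choose a constant $K\ge K_1$ so large that $D_0<K\beta$, and that $\mathcal LF\ge0$ and $\mathcal LD^2\le-\beta^2$ on $K\beta\le|D|<d_0$. Divide the path into cycles of two phases.

The first phase runs until $|D|\ge2K\beta$. On a unit interval without jumps, restarted at time $0$, and as long as the phase continues,

$$
D_t=\Phi_t\Big(D_0+\int_0^tby\,\Phi_s^{-1}ds\Big),
$$

where $\Phi$ is a geometric Brownian motion whose law does not depend on $\beta$ or $T$. The event that there is no jump, $\Phi_1\ge1$ and $\int_0^1\Phi_s^{-1}ds\ge16K$ has a fixed positive probability, and it forces the phase to end. So this phase has bounded conditional expected length. At its end, $|D|\le2K\beta(1+\kappa\bar z)<d_0$.

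The second phase runs until $|D|\le K\beta$ or $|D|\ge d_0$. Its conditional expected length is bounded, because $\mathcal LD^2\le-\beta^2$. At its start, $F\ge2(K\beta)^\alpha$. At the lower exit $F\le(K\beta)^\alpha$, and at the upper exit $F\le1$. By optional stopping, the upper exit has conditional probability at least $(K\beta)^\alpha$.

The expected number of cycles is therefore at most $(K\beta)^{-\alpha}$, which proves Step 1.

**Step 2: a trap at low wealth.** The cap binds for $0<y\le y^*=\kappa/(\kappa+U)$. Since the cap is ruinous, the supremum of $\mathcal E(UY)$ before it first becomes nonpositive is almost surely finite. Also $b\ge0$, and nonpositive wealth stays nonpositive because $c=0$.

Hence there is $y_0\in(0,y^*)$ with the following property. Once $y\le y_0$, it remains at most $y^*$ forever with conditional probability at least $1/2$.

**Step 3: reaching the trap.** At time $\tau$ we have $d_0\le|D|\le1/2$. On a compact interval of values of $y$ in $(0,1)$ or $(1,\infty)$, the drift between jumps is bounded. The volatility $\sigma|\pi|$ is bounded above and away from zero there. These bounds are uniform in $\beta$ and $T$.

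By Girsanov's theorem and a time change, a path starting a fixed distance inside such an interval exits through either prescribed endpoint, without jumping and within unit time, with probability bounded below. In particular, for any fixed $d_1>0$, a path starting from $D\ge d_1$ reaches $y\le y_0$ within unit time with probability bounded below. This settles the case $D_\tau>0$.

Suppose $D_\tau<0$. Then $\nu\{\kappa z>1\}>0$, since otherwise (A.5) preserves $D\ge0$. Choose $\theta>0$ with $\nu\{\kappa z\ge1+\theta\}>0$. With probability bounded below, $D$ first diffuses to $-d_0/2$ within unit time. Within one more unit, with probability bounded below, a jump with $\kappa z\ge1+\theta$ occurs before $D$ leaves $[-d_0,-d_0/4]$. That jump gives $D\ge\theta d_0/4$, and the previous case applies.

Thus, with conditional probability bounded below, $y_t\le y^*$ for all $t\ge\tau+3$.

**Step 4: conclusion.** If $T\ge C\beta^{-\alpha}$ with $C$ large, Step 1 gives $\mathbb Q(\tau\le T-5)\ge1/2$. With probability bounded below, we then have $y_t\le y^*$ on $[T-2,T]$. For small $\beta$, this implies

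$$
Z_t=Gy_t-1\le-(1-y^*)/2 .
$$

By (A.1), $J(\bar p)\gtrsim E_T$, so $\mathcal R\gtrsim\beta^{-2}$. Taking $\beta=(C/T)^{1/\alpha}$ for large $T$ gives $\sup_\beta\mathcal R\gtrsim T^{2/\alpha}$. Part (i) gives the matching upper bound, since $\min\{\beta^{\alpha-2}T,\beta^{-2}\}\le T^{2/\alpha}$. ∎

## References

- Chen, C. and D.-M. Dang (2026). Convergence of neural network policies for risk–reward optimization. arXiv:2603.06563.
- Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1.
- Gouriéroux, C., J.-P. Laurent and H. Pham (1998). Mean-variance hedging and numéraire. *Mathematical Finance* 8.
- Grossman, S. J. and J.-L. Vila (1992). Optimal dynamic trading with leverage constraints. *Journal of Financial and Quantitative Analysis* 27.
- Huh, J. (2026). From value bounds to policy-distance and active-face certificates: same-grid duality for constrained dynamic portfolios. arXiv:2608.05901.
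- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131.
- Kingman, J. F. C. (1964). A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* 60.
- MacLean, L. C., E. O. Thorp and W. T. Ziemba (2010). Long-term capital growth: the good and bad properties of the Kelly and fractional Kelly capital growth criteria. *Quantitative Finance* 10.
- Ni, C., Y. Li and P. Forsyth (2023). Neural network approach to portfolio optimization with leverage constraints: a case study on high inflation investment. arXiv:2304.05297.
- van Staden, P. M., P. A. Forsyth and Y. Li (2024). Across-time risk-aware strategies for outperforming a benchmark. *European Journal of Operational Research* 313.
- Vigna, E. (2014). On efficiency of mean–variance based portfolio selection in defined contribution pension schemes. *Quantitative Finance* 14.
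- Wang, J. and P. A. Forsyth (2010). Numerical solution of the Hamilton–Jacobi–Bellman formulation for continuous time mean variance asset allocation. *Journal of Economic Dynamics and Control* 34.
- Wang, Y. and S. Boyd (2009). Performance bounds for linear stochastic control. *Systems & Control Letters* 58.
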